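\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\DeclareMathOperator{\CAN}{CAN}
\newcommand{\BFM}{{\bf M}}

\begin{document}
\title{Lower Bounds for Combinatorial Testing with Constraints: Taking Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Combinatorial Testing with Constraints: Taking Turns}
\institute{}
\maketitle

\begin{abstract}
Picture a control panel whose switches are wired in groups, so that engaging a switch locks every other group. However you test this panel, the groups must take turns. Serra et al.\ recently proved three theorems on how forbidden pairs affect the size and the balance of binary covering arrays, each through its own lemma and a reduction to that lemma. In this paper, we derive all three at full strength from one count of the tests in which each group sits idle. The count takes two sentences to justify, and each theorem follows in a few lines with no case analysis, auxiliary problem, or outside result. Separately, we correct a threshold stated in that work and disprove its conjecture on balanced columns.
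\end{abstract}

\section{Introduction}

A system with many on--off components cannot be tried in all of its configurations. A common compromise is to ask that every two components be seen in all of their allowed joint states, using as few tests as possible. When every state is allowed, the optimal number of tests is classical~\cite{katona,kleitman}. When some are forbidden, we have the covering arrays avoiding forbidden edges of Danziger et al.~\cite{danziger}, for which finding the optimum is NP-hard~\cite{maltais}. Lower bounds have been obtained by graph decomposition~\cite{yang} and from mutually exclusive interactions~\cite{krupke}.

In this work, we revisit the structural results of Serra et al.~\cite{serra}. Their three theorems bound the number of tests and the number of ones per column in the presence of a single constraint, a complete bipartite graph of constraints, and a clique of constraints. Since none is singled out as the main one, we prove all three and keep their numbering. We know of no earlier proofs besides theirs.

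Two ingredients of our argument are not new. That conflicting values occupy disjoint sets of tests is used in \cite[Lemmas 4 and 5]{serra} and, earlier, in \cite[Property~2]{krupke}. That a repeated row need only be counted once is used in \cite[Lemma~4]{serra}. What we add is a single identity, for groups of parameters and arbitrary forbidden values, that replaces the three separate developments. More precisely:
\begin{enumerate}[(i)]
\item we prove this identity for the number of idle tests (Section~\ref{sec:turns});
\item we read the three theorems from it (Section~\ref{sec:bounds}); and
\item independently of those proofs, we correct \cite[Corollary~3]{serra} and disprove \cite[Conjecture~1]{serra} (Section~\ref{sec:free}).
\end{enumerate}

\section{Background and Notation}

We use the setting of~\cite{serra}. There are binary parameters $X_1,\ldots,X_k$ and \emph{pairwise constraints} of the form $(X_i,X_j)\neq(a,b)$, among which we include those implied by others. The problem is \emph{reduced} if no parameter is fixed and no pair has more than one constraint. A \emph{valid covering array} is a matrix in $\{0,1\}^{N\times k}$, with one row per test, that shows every allowed pairwise assignment and no forbidden one. Hence, in a reduced problem, two columns show all four assignments if they share no constraint, and exactly the three allowed ones otherwise.

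Let $w_i$ be the number of ones in column $i$, and let $\CAN(2,m,2)$ be the least number of rows of a covering array on $m\geq 2$ parameters without constraints. For a set $P$ of parameters, the graph $G[P]$ joins two members of $P$ when they share a constraint. A partition $(P_0,P_1)$ of $P$, possibly with an empty part, is \emph{coherent} if each constraint $(X_i,X_j)\neq(a,b)$ within $P$ has $X_i\in P_a$ and $X_j\in P_b$.

In Sections~\ref{sec:turns} and~\ref{sec:bounds}, we fix any valid covering array of any reduced problem. The array need not be optimal, and parameters outside $P$ may have any constraints.

\section{Taking Turns}\label{sec:turns}

\begin{definition}[Active and Idle]
Given a coherent partition $(P_0,P_1)$ of $P$, a parameter $X_i\in P_a$ is \emph{active} in the rows where $X_i=a$ and \emph{idle} in the others. A group $Q\subseteq P$ is idle in a row if all of its members are, and active otherwise. We write $s(Q)$ for the number of rows in which $Q$ is idle, and
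\begin{equation}\label{eq:s}
s_i:=s(\{X_i\})=\begin{cases} w_i & \text{if } X_i\in P_0,\\ N-w_i & \text{if } X_i\in P_1.\end{cases}
\end{equation}
\end{definition}

Every constraint within $P$ now says the same thing: its two parameters are never active together. For example, take $P_0=\{X_1,X_3\}$ and $P_1=\{X_2,X_4\}$, with a constraint between each member of $A=\{X_1,X_2\}$ and each member of $B=\{X_3,X_4\}$. The matrix below is a valid covering array, with active entries in bold:
\[
\arraycolsep6pt
\BFM^{(1)}=\left(\begin{array}{cc|cc}
\mathbf{0}&\mathbf{1}&1&0\\
\mathbf{0}&0&1&0\\
1&\mathbf{1}&1&0\\ \hline
1&0&\mathbf{0}&\mathbf{1}\\
1&0&\mathbf{0}&0\\
1&0&1&\mathbf{1}
\end{array}\right).
\]
The two groups take turns, and $s(A)+s(B)=N$. The general case is no harder:

\begin{lemma}[Idle Count]\label{lem:idle}
Let $P$ have a coherent partition, and let $Q_1,\ldots,Q_r\subseteq P$ be disjoint groups such that any two parameters in different groups are adjacent in $G[P]$. Then each row has at most one active group. If $z$ rows have none, then
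\begin{equation}\label{eq:idle}
s(Q_1)+\cdots+s(Q_r)=(r-1)N+z.
\end{equation}
\end{lemma}
\begin{proof}
Two groups active in one row would contain two adjacent active parameters, which is forbidden. Thus $z$ rows have $r$ idle groups, and all others have $r-1$. \qed
\end{proof}

\section{Three Bounds from One Count}\label{sec:bounds}

Each theorem corresponds to a choice of groups: two singletons, the two sides of a bipartite graph, or the $n$ singletons of a clique. By~\eqref{eq:s}, a conclusion $s_i\geq t$ stands for the two inequalities listed separately in~\cite{serra}, namely $w_i\geq t$ if $X_i\in P_0$ and $w_i\leq N-t$ if $X_i\in P_1$.

\subsection{Two Parameters}

\begin{theorem}[Single Constraint {\cite[Theorem 1]{serra}}]\label{thm:one}
For any two parameters,
\begin{align*}
(X_i,X_j)\neq(0,0) &\quad\rightarrow\quad w_i+w_j\geq N+1,\\
(X_i,X_j)\neq(0,1) &\quad\rightarrow\quad w_i-w_j\geq 1,\\
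(X_i,X_j)\neq(1,0) &\quad\rightarrow\quad w_j-w_i\geq 1,\\
(X_i,X_j)\neq(1,1) &\quad\rightarrow\quad w_i+w_j\leq N-1.
\end{align*}
\end{theorem}
\begin{proof}
The forbidden values define a coherent partition of $\{X_i,X_j\}$, for which each claim reads $s_i+s_j\geq N+1$. This follows from~\eqref{eq:idle}, because the assignment with both parameters idle is allowed and so $z\geq1$. \qed
\end{proof}

\subsection{Two Groups}

\begin{theorem}[Complete Bipartite Graph {\cite[Theorem 2]{serra}}]\label{thm:two}
Let $P$ have a coherent partition, and let $G[P]$ be complete bipartite with sides $A$ and $B$ of sizes $m\geq2$ and $n\geq2$. Then
\[
N\geq\CAN(2,m,2)+\CAN(2,n,2)-2.
\]
Moreover, $s_i\geq\CAN(2,n,2)$ for $X_i\in A$, and $s_i\geq\CAN(2,m,2)$ for $X_i\in B$.
\end{theorem}
\begin{proof}
The columns of either side form an unconstrained covering array whose idle rows are all equal, so at most one of those rows is needed. Together with~\eqref{eq:idle}, this gives
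\begin{align*}
\CAN(2,m,2)&\leq N-s(A)+1,\\
\CAN(2,n,2)&\leq N-s(B)+1\leq s(A)+1.
\end{align*}
Adding the two lines bounds $N$. For $X_i\in A$, the second line continues with $s(A)+1\leq s_i$, since some row has $X_i$ idle and another member of $A$ active. The claim for $B$ is symmetric. \qed
\end{proof}

Since $\CAN(2,2,2)=4$, matrix $\BFM^{(1)}$ attains all of these bounds.

\subsection{Many Parameters}

For $n,m\geq1$, define $2n+\alpha$ as the least number of rows of a binary matrix with $m$ columns such that (a) every two columns show all four assignments; and (b) the rows can be partitioned into $n$ blocks, with both values of every column appearing in each block. A block needs two rows, so $\alpha\geq0$.

\begin{theorem}[Clique {\cite[Theorem 3]{serra}}]\label{thm:three}
Let $P$ have a coherent partition, and let $G[P]$ consist of a clique $P_C$ of size $n\geq3$ and a set $P_U$ of $m\geq1$ isolated vertices. Then
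\[
N\geq 2n+\alpha,\qquad
s_i\geq 2(n-1)~~\forall X_i\in P_C,\qquad
\sum_{X_i\in P_C}s_i\geq(2n+\alpha)(n-1).
\]
\end{theorem}
\begin{proof}
For $X_i\in P_C$, let $R_i$ be the set of rows in which $X_i$ is active. These sets are disjoint by Lemma~\ref{lem:idle}, and each shows both values of every parameter in $P_U$, since $X_i$ shares no constraint with it. Adding any leftover rows to one of the sets gives a partition with which the columns of $P_U$ satisfy (a) and (b), so $N\geq2n+\alpha$. Next, $X_i$ is idle throughout the other $n-1$ sets $R_j$, each of size at least two, so $s_i\geq2(n-1)$. Finally, \eqref{eq:idle} gives $\sum_{X_i\in P_C} s_i\geq(n-1)N\geq(n-1)(2n+\alpha)$. \qed
\end{proof}

\subsection{What Is No Longer Needed}

That completes all three proofs. In~\cite{serra}, each theorem rests on a separate lemma for one pattern of forbidden values (Lemmas 2, 4, and 5 there). The first lemma is extended through four cases. Each of the other two is extended by forming a complemented covering problem and translating its inequalities back. Counting idle rows instead of ones removes these three reductions. Counting them for groups merges the three counting arguments: the $+1$ in Theorem~\ref{thm:one} is the term $z$ of~\eqref{eq:idle}, the row and column bounds in Theorem~\ref{thm:two} come from one chain of inequalities, and the sum in Theorem~\ref{thm:three} is the left side of~\eqref{eq:idle}.

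\section{Revisiting the Unconstrained Parameters}\label{sec:free}

The proof of Theorem~\ref{thm:three} uses that an unconstrained column takes both values on each set $R_i$. When $R_i$ has only two rows, the column must differ between them. This settles two further statements in~\cite{serra}; nothing above depends on them.

\subsection{The Extra Test}

Corollary 3 of~\cite{serra} asserts that $\alpha\geq1$ whenever $m>2(n-1)$. That is correct for $n=3$, but the threshold is larger for every $n\geq4$:

\begin{proposition}[Exact Threshold]
We have $\alpha=0$ if, and only if, $m\leq2^{n-1}$.
\end{proposition}
\begin{proof}
With $2n$ rows, each block has two rows, on which a column reads $01$ or $10$. Encode these choices by a word in $\{0,1\}^n$. Two columns show $(0,0)$ and $(1,1)$ on a block where their words agree, and $(0,1)$ and $(1,0)$ on a block where they differ. Hence, (a) holds exactly when no two words are equal or complementary. There are $2^{n-1}$ complementary pairs, and we may take one word from each. \qed
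\end{proof}

\subsection{Losing Balance}

A column is \emph{balanced} if its numbers of zeros and ones differ by at most one. Conjecture 1 of~\cite{serra} states that every reduced problem has an optimal array with balanced columns for all unconstrained parameters. Consider, however, the vertex--edge incidence matrix of $K_{2,4}$, followed by a column marking the smaller side:
\[
\arraycolsep6pt
\BFM^{(2)}=\left(\begin{array}{cccccccc|c}
1&1&1&1&0&0&0&0&1\\
0&0&0&0&1&1&1&1&1\\ \hline
1&0&0&0&1&0&0&0&0\\
0&1&0&0&0&1&0&0&0\\
0&0&1&0&0&0&1&0&0\\
0&0&0&1&0&0&0&1&0
\end{array}\right).
\]
We choose constraints that force this shape. Forcing the rows by mutually exclusive assignments is also how Stevens~\cite{stevens} obtained a nonuniform optimum on four ternary parameters, all of them constrained. We combine it with the classical fact that pairwise meeting edges in a triangle-free graph form a star.

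\begin{proposition}[Forced Imbalance]
For $q\geq4$, take a parameter $X_e$ for each edge $e$ of $K_{2,q}$ and one more parameter $Y$. Forbid $(X_e,X_f)=(1,1)$ whenever $e$ and $f$ are disjoint. This problem is reduced and $Y$ is unconstrained, but every optimal array has $q+2$ rows and either $2$ or $q$ ones in the column of $Y$.
\end{proposition}
\begin{proof}
Build a matrix like $\BFM^{(2)}$ with one row per vertex. Of any two edges, each has an end outside the other, and some vertex lies on neither. Their columns therefore show $(1,0)$, $(0,1)$, and $(0,0)$, and they show $(1,1)$ exactly when the edges meet. Each side has a vertex on $e$ and a vertex off $e$, so $(X_e,Y)$ takes all four values. Hence, the matrix is valid, and no further constraint or fixed value is implied.

In any valid array, call a row a \emph{$v$-row} if two edges at vertex $v$ have value one in it. Every vertex has degree at least two and so needs such a row. In a $v$-row, any other edge with value one meets both of those edges, and thus contains $v$ because there are no triangles. As two edges share at most one vertex, no row serves two vertices, and $N\geq q+2$.

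If $N=q+2$, each vertex $v$ has a single $v$-row. It must cover $(1,1)$ for every two edges at $v$, so the edges with value one in it are exactly those at $v$. Hence, $X_e=1$ only in the rows of the two ends of $e$, and $Y$ must differ between them. Thus $Y$ properly $2$-colors the connected graph $K_{2,q}$, and has $2$ or $q$ ones. \qed
\end{proof}

In other words, the conjecture fails with 9 parameters and 12 constraints ($q=4$), and the forced imbalance can be arbitrarily large.

\section{Conclusion}

We have obtained the three theorems of Serra et al.\ by counting idle rows once and choosing the groups in three ways. We have also seen that (i) $2n$ tests leave room for $2^{n-1}$ unconstrained parameters beside a coherent clique of size $n$; and (ii) constraints can unbalance a parameter that they do not involve, so a model restricting such parameters to balanced columns is not exact in general. It would be interesting to determine $\alpha$ for all $m$ and $n$, and to identify the constraint graphs for which that restriction is harmless.

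\end{document}
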